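# Generic Finite Two-Player Mechanisms Cannot Reliably Elicit Almost-Common Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waggoner and Chen showed that output agreement elicits common knowledge with no verification and no knowledge of the prior. Can a better mechanism extend this guarantee to answers on which the players agree with probability $1-\varepsilon$? For almost every two-player mechanism with finite report sets, we show that the answer is no. Given such a mechanism, a number $m$ of possible answers, and any $\varepsilon>0$, we construct a finite information structure with two properties. The players hold the same uniformly distributed answer with probability at least $1-\varepsilon$. Yet in every exact Bayes-Nash equilibrium, pure or mixed, no function of the reports recovers the answer with probability above $3/m+\varepsilon$. This holds even though each player, whatever she observes, assigns probability at least $1/2-\varepsilon$ to agreement. The constant $1/2$ is sharp. The words "almost every" are also necessary: a mechanism with exact payoff ties has, on every structure, an equilibrium whose error is at most three times the probability of disagreement.

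Additional Key Words and Phrases: information elicitation, output agreement, peer prediction, common belief

## 1. INTRODUCTION

Many crowdsourcing systems pay two workers for giving the same answer. The best-known example is the ESP Game for labeling images [von Ahn and Dabbish 2004]. Waggoner and Chen [2013] explained what such systems can achieve. A mechanism that knows nothing about its players cannot in general elicit their private information (their Theorem 3.5). But output agreement has a strict equilibrium in which they report the answer according to their *common knowledge* (their Theorem 5.2).

Common knowledge is a demanding condition. If every pair of observations has positive probability, however small, then no nontrivial event is common knowledge, and the guaranteed equilibrium reveals nothing. A designer would prefer a guarantee that degrades gradually. If two workers nearly always see the same label, then some equilibrium should nearly always reveal it.

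Output agreement might fail this test while a better mechanism passes it. The designer could let workers abstain, state their confidence, predict each other's reports, or send auxiliary messages. She could also decode the reports in any way she likes.

**This paper.** We show that, for two players and finitely many reports, no such design works unless its payoffs lie in a set of measure zero. For any other mechanism, an arbitrarily small probability of disagreement can make every equilibrium nearly useless. The designer then identifies the answer about as often as if she could recognize only three of its $m$ values. In particular, no finite two-player mechanism tolerates both slight noise in the players' information and slight misspecification of their utilities.

**Contributions.** The main contribution is this lower bound, Theorem 3.1. It allows any finite number of reports, all mixed equilibria, and decoders that know both the prior and the equilibrium. To our knowledge, it is the first bound of this generality on the accuracy of elicitation without verification.

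The proof places the signals on a circle. Rotating an equilibrium gives another equilibrium, so the indifference conditions outnumber the free parameters. We show that these conditions can be redundant enough to have a solution for generic noise only if some player uses at most two reports. A conservation law then limits what those remaining equilibria reveal.

We also show how far the bound extends. It fails once every player is more than half sure of agreement, by a margin fixed before the mechanism is chosen (Proposition 5.1). It also fails for a particular mechanism with exact ties (Proposition 5.2).

### 1.1. Related Work

Impossibility results for elicitation without verification include those of Waggoner and Chen [2013], Radanovic and Faltings [2013], and Zhang and Chen [2014]; Zheng et al. [2021] treat multiple tasks. These results concern strict truthfulness for every signal. They leave open equilibria in which a few signals misreport while the designer almost always learns the answer.

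The closest work in peer prediction is that of Frongillo et al. [2025], who study signals that are richer than reports. For several standard mechanisms, they show that few threshold strategies are equilibria and that some of these are unstable. They then use larger report sets to recover some flexibility. Our theorem gives a worst-case limit on that remedy for generic two-player mechanisms, with no restriction to threshold strategies or stable equilibria.

The fragility of common knowledge goes back to Rubinstein [1989]. Monderer and Samet [1989] identified common $p$-belief as an adequate substitute. Contagion arguments were developed by Carlsson and van Damme [1993], Morris et al. [1995], and Kajii and Morris [1997]; Mailath and Morris [2006] study a related failure in repeated games. Contagion typically starts from types with different payoffs. Here the payoffs are common knowledge, and the game is an arbitrary generic one.

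Two ideas in our proof have counterparts elsewhere. In dynamical systems with a continuous symmetry, asymmetric states generically drift [Field 1980; Krupa 1990]. That theory perturbs the entire system, whereas we may perturb only a prior that both players share; Lemma 4.2 handles this constraint. The conserved quantity in Section 4.3 resembles the Hamiltonian used by Hofbauer and Sorger [1999] for perfect foresight dynamics.

## 2. A MODEL OF ALMOST-COMMON KNOWLEDGE

There are two players. A *finite mechanism* $M$ has finite report sets $A$ and $B$ and payoffs $u,v:A\times B\to\mathbb R$ for players 1 and 2. The payoffs depend only on the reports. We extend them linearly to mixed reports.

An *information structure* gives each player a finite set of signals, together with a common prior on signal pairs under which every signal has positive probability. In the partition model of Waggoner and Chen, the states are the signal pairs. Each signal carries an *answer* in $[m]=\{1,\dots,m\}$, and $\theta_i$ denotes the answer held by player $i$.

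*Definition 2.1.* The *disagreement* of a structure is $\Pr[\theta_1\ne\theta_2]$. Its *confidence* is the minimum, over all signals of both players, of $\Pr[\theta_1=\theta_2\mid\text{signal}]$.

If we delete the states where $\theta_1\neq\theta_2$, the answer becomes common knowledge. Thus a structure with disagreement $\varepsilon$ is within total variation distance $\varepsilon$ of one where output agreement elicits the answer perfectly.

A strategy maps signals to distributions over reports. *Equilibrium* means exact Bayes-Nash equilibrium, and $a,b$ denote the realized reports. An equilibrium is *uninformative* if neither strategy depends on the signal.

*Definition 2.2.* A finite mechanism is *generic* if its $2|A||B|$ payoffs are algebraically independent over $\mathbb Q$.

Lebesgue-almost every mechanism is generic. Any finite mechanism becomes generic with probability one if independent continuous noise, however small, is added to its payoffs. We will use the following consequence of the definition.

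**Separation.** If a rational expression over $\mathbb Q$ in the entries of $u$ has the same value as one in the entries of $v$, then both are constant as formal expressions.

## 3. AN IMPOSSIBILITY RESULT

THEOREM 3.1. *Let $M$ be a generic finite two-player mechanism. There is a constant $\eta_M>0$ with the following property. For every $m\ge2$ and $\varepsilon>0$, there is a finite, full-support information structure with uniformly distributed answers, disagreement at most $\varepsilon$, and confidence at least $1/2-\varepsilon$, on which every equilibrium satisfies:*

(1) *$\Pr[g(a,b)=\theta_1]\le 3/m+\varepsilon$ for every $g:A\times B\to[m]$;*

(2) *$\Pr[g_1(a)=g_2(b)=\theta_1]\le(2-\eta_M)/m+\varepsilon$ for all $g_1:A\to[m]$ and $g_2:B\to[m]$;*

(3) *the mutual information between $a$ and $b$ is at most $1+\varepsilon$ bits.*

Guessing blindly succeeds with probability $1/m$. The bound in (1) does not depend on the mechanism or its size, and it is nontrivial for $m\ge4$. Part (2) is nontrivial even for binary questions: the probability that both players report correctly stays bounded away from one as the noise vanishes.

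COROLLARY 3.2. *Fix $A$, $B$, $m$, and $\varepsilon$. For an open dense set of mechanisms, some structure with the properties listed in Theorem 3.1 satisfies (1) in every equilibrium.*

PROOF. Apply the theorem with $\varepsilon/2$ to a generic mechanism. On the resulting finite structure, the equilibrium set is upper hemicontinuous in the payoffs. So (1) holds for all nearby mechanisms. Generic mechanisms are dense. □

**Why the usual example does not suffice.** Following Rubinstein, arrange the signals on a path, alternating between the players. Let the edge probabilities decrease strictly but slowly, and let the answer be constant on long blocks. Under output agreement with a strictly decreasing reward, induction from the light end shows that every pure equilibrium is uninformative.

This example is easily defeated. Pay 1 for matching answers, add a report $\bot$ that earns $2/3$ against any answer, and pay 0 in all other cases. Let one signal at each block boundary report $\bot$, and let all others report their answers. This is a strict equilibrium, so it survives small changes in the payoffs. Theorem 3.1 must rule out every repair of this kind.

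## 4. GAMES ON THE CIRCLE

Throughout this section, $M$ is generic. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $K$ be a probability density on $\mathbb T$. In the *circle game* for $K$, player 1 observes a uniform point $x$. Player 2 observes $y=x+z$, where $z$ is independent of $x$ and has density $K$.

Given measurable strategies $\sigma$ and $\tau$, the expected payoffs of the reports are

$$U_a(x)=\int K(z)\,u(a,\tau(x+z))\,dz,\qquad V_b(y)=\int K(z)\,v(\sigma(y-z),b)\,dz.$$

In equilibrium, almost every signal uses only reports that maximize these payoffs. We identify strategies that agree almost everywhere. Call an equilibrium *degenerate* if it is uninformative or if some player uses at most two reports in total.

Let $\mathcal X$ be the Banach space of real functions on $\mathbb T$ with norm $\sum_{n\in\mathbb Z}|\hat K(n)|e^{|n|}<\infty$. Its elements are real-analytic, and its norm dominates the supremum norm.

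### 4.1. Informative equilibria are step functions

LEMMA 4.1. *Let $K\in\mathcal X$ be a density whose Fourier coefficients are all nonzero. Every equilibrium is either uninformative or a pair of pure strategies with finitely many jumps.*

PROOF. Each $U_a$ is real-analytic. Call $a$ and $a'$ equivalent if $U_a\equiv U_{a'}$. Since no Fourier coefficient of $K$ vanishes, this holds exactly when $u(a,\tau(y))=u(a',\tau(y))$ for almost every $y$. Inequivalent reports tie at only finitely many points. Hence the circle splits into finitely many arcs, inside each of which the best responses form a single equivalence class.

Let $C_1,\dots,C_k$ be the classes that occur in this way, and put $n=\sum_i(|C_i|-1)$. Define $C'_1,\dots,C'_l$ and $n'$ in the same way for player 2.

Fix $a_i\in C_i$. Form the matrix with the $n$ rows $u(a,\cdot)-u(a_i,\cdot)$, for $a\in C_i\setminus\{a_i\}$ and $i\le k$. Its entries are algebraically independent, so all of its square submatrices are nonsingular. It annihilates $\tau(y)$ for almost every $y$. On some arc, $\tau(y)$ is supported on $C'_j$, so $|C'_j|\ge n+1$. Summing over $j$ gives $n'\ge ln$. By symmetry, $n\ge kn'$.

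If $n=n'=0$, both strategies are pure with finitely many jumps. Otherwise $k=l=1$ and $n=n'$. Then $\tau(y)$ is a probability vector in the one-dimensional kernel of a fixed $n\times(n+1)$ matrix, so $\tau$ is constant. The same holds for $\sigma$. □

### 4.2. Too many indifference conditions

Let $\sigma$ and $\tau$ be pure step functions with jump sets $T$ and $S$. At $t\in T$, the report changes from $a_t^-$ to $a_t^+$. Call the unordered pair $\{a_t^-,a_t^+\}$ the *label* of $t$. Define $b_s^\pm$ and labels for $s\in S$ likewise. Put

$$\varphi_t(z)=u(a_t^+,\tau(t+z))-u(a_t^-,\tau(t+z)),$$
$$\psi_s(z)=v(\sigma(s-z),b_s^+)-v(\sigma(s-z),b_s^-).$$

Expected payoffs are continuous in the signal, so in equilibrium a player is indifferent at each jump:

$$\int K\varphi_t=0\quad(t\in T),\qquad \int K\psi_s=0\quad(s\in S).\tag{4.1}$$

These conditions can be linearly dependent, for example when the strategies are periodic. We therefore compare their rank with an arithmetic count of the free parameters. Regard $\mathbb R/\mathbb Q$ as a vector space over $\mathbb Q$. Let $r$ be the dimension of the subspace spanned by the differences of points of $T\cup S$.

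LEMMA 4.2. *If $\sigma$ and $\tau$ each take at least three values, then the functions $\varphi_t$ and $\psi_s$ together span a real vector space of dimension at least $r+1$.*

PROOF. Define

$$u_{ts}=u(a_t^+,b_s^+)-u(a_t^+,b_s^-)-u(a_t^-,b_s^+)+u(a_t^-,b_s^-),$$

and define $v_{ts}$ likewise. These numbers are nonzero. As linear forms in the payoffs, $u_{ts}$ and $u_{t's'}$ are proportional only if $t,t'$ have the same label and $s,s'$ have the same label. The same is true for $v$. Writing $\delta_z$ for the point mass at $z\in\mathbb T$, the distributional derivatives are

$$\varphi_t'=\sum_{s\in S}u_{ts}\delta_{s-t},\qquad \psi_s'=-\sum_{t\in T}v_{ts}\delta_{s-t}.$$

Write $t\sim t'$ if $t-t'$ is rational. Choose $T_0\subseteq T$ containing one point from each class of $T$, and choose $S_0\subseteq S$ likewise. We treat $T_0$ and $S_0$ as disjoint index sets. Consider two spaces of vectors indexed by $T_0\sqcup S_0$:

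- The real space $\Lambda$ consists of all $\ell$ with $\sum_{T_0}\ell_t\varphi_t+\sum_{S_0}\ell_s\psi_s=0$ almost everywhere. Let $\lambda=\dim\Lambda$.
- The rational space $R$ consists of the affine relations among the images of these points in $\mathbb R/\mathbb Q$. Its dimension is $|T_0|+|S_0|-1-r$.

Suppose that the lemma fails. Then $\lambda\ge|T_0|+|S_0|-r$, that is,

$$\lambda\ge\dim R+1.\tag{4.2}$$

Differentiating shows that each $\ell\in\Lambda$ satisfies

$$\sum_{t\in T_0}\sum_{s\in S}\ell_tu_{ts}\,\delta_{s-t}=\sum_{s\in S_0}\sum_{t\in T}\ell_sv_{ts}\,\delta_{s-t}.\tag{4.3}$$

*Step 1: extreme atoms.* Choose a total order, compatible with addition, on the span of $T_0\cup S_0$ in $\mathbb R/\mathbb Q$. Any lexicographic order will do. Let $t^*$ be the smallest point of $T_0$ and $s^*$ the largest point of $S_0$.

If $\ell$ is nonzero on $T_0$, let $t(\ell)$ be the smallest point of its support there. The atoms on the left of (4.3) that lie in the class $s^*-t(\ell)$ come from $t=t(\ell)$ and $s\sim s^*$. They sit at distinct points of $\mathbb T$, so they do not cancel. No atom on the left lies in a larger class.

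Similarly, if $\ell$ is nonzero on $S_0$, let $s(\ell)$ be the largest point of its support there. The largest class on the right is then $s(\ell)-t^*$. It follows that every nonzero $\ell\in\Lambda$ is nonzero on both $T_0$ and $S_0$, and that

$$t(\ell)+s(\ell)=t^*+s^*\quad\text{in }\mathbb R/\mathbb Q.\tag{4.4}$$

In particular, restriction to $T_0$ is injective on $\Lambda$. By Gaussian elimination, $t(\ell)$ takes $\lambda$ distinct values $t_1,\dots,t_\lambda$. By (4.4), there are distinct $s_1,\dots,s_\lambda\in S_0$ with

$$t_i+s_i-t^*-s^*=0.$$

Those of these affine relations with $t_i\ne t^*$ are linearly independent. By (4.2), there can be at most $\lambda-1$ of them. So $(t^*,s^*)$ is one of the pairs $(t_i,s_i)$, and the other $\lambda-1$ relations form a basis of $R$.

*Step 2: the case $\lambda\ge2$.* The points that appear in some relation of $R$ are now exactly the $t_i$ and the $s_i$. They include $t^*$ and $s^*$, whichever order was chosen.

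A point that appears in no relation lies outside the affine hull of the others. Some order would make it the smallest point, and some order would make it the largest. So there is no such point. Hence $|T_0|=|S_0|=\lambda$, and $S_0=c-T_0$ for some $c\in\mathbb R/\mathbb Q$. It follows that $t^*+s^*=c$ for every order.

Restriction from $\Lambda$ to $\mathbb R^{T_0}$ is now bijective. Choose $\ell\in\Lambda$ whose support in $T_0$ is a single point $t$. Apply (4.4) to an order and to its reverse. The largest and smallest points of the support of $\ell$ in $S_0$ both equal $c-t$. So that support is a single point $s$, and $\varphi_t$ is a multiple of $\psi_s$.

Choose $z,z'$ away from the jumps with $\tau(t+z)\ne\tau(t+z')$. Then

$$\varphi_t(z)/\varphi_t(z')=\psi_s(z)/\psi_s(z').$$

The left side is a nonconstant expression in $u$, and the right side is an expression in $v$. This contradicts separation.

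*Step 3: the case $\lambda=1$.* Now $R=0$, so the classes $s-t$ for $(t,s)\in T_0\times S_0$ are all distinct. Take a nonzero $\ell\in\Lambda$. Equation (4.3) splits into one equation for each such pair:

$$\ell_t\sum_{s'\in S,\ s'\sim s}u_{ts'}\,\delta_{s'-t}=\ell_s\sum_{t'\in T,\ t'\sim t}v_{t's}\,\delta_{s-t'}.$$

Thus every coordinate of $\ell$ is nonzero. Comparing the atoms at $s-t$ gives

$$\ell_tu_{ts}=\ell_sv_{ts}.\tag{4.5}$$

Let $t'\in T$ with $t'\sim t$. Comparing the atoms at $s-t'$ gives some $s'\sim s$ with $\ell_tu_{ts'}=\ell_sv_{t's}$. Dividing by (4.5), we get $u_{ts'}/u_{ts}=v_{t's}/v_{ts}$. By separation, $t'$ has the same label as $t$. Symmetrically, equivalent points of $S$ have the same label.

Each strategy takes at least three values, so it has at least two labels. We can therefore choose $t,t'\in T_0$ with different labels and $s,s'\in S_0$ with different labels. By (4.5),

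$$\frac{u_{ts}\,u_{t's'}}{u_{ts'}\,u_{t's}}=\frac{v_{ts}\,v_{t's'}}{v_{ts'}\,v_{t's}}.$$

No two of the four linear forms on the left are proportional, so that expression is nonconstant. This again contradicts separation. □

PROPOSITION 4.3. *Every density on $\mathbb T$ is an $L^1$ limit of positive densities for which all equilibria of the circle game are degenerate.*

PROOF. Call $K\in\mathcal X$ *exceptional* if it has a zero Fourier coefficient, or if it satisfies (4.1) for some pair of step functions that each take at least three values. We show that the exceptional set is meager. Each condition $\hat K(n)=0$ defines a closed proper subspace, so it suffices to treat (4.1).

Describe a pair of step functions by its two sequences of reports and by a real vector $\xi$ of jump positions. For fixed sequences, the admissible $\xi$ form an open set, on which $\varphi_t$ and $\psi_s$ are Lipschitz functions of $\xi$ with values in $L^1$. Rotating both strategies leaves these functions unchanged, so we may assume that one jump is at 0. Every coordinate of $\xi$ is then a rational number plus a rational combination of $r$ of the coordinates. That is, $\xi$ lies in an $r$-dimensional affine subspace $E$ defined over $\mathbb Q$.

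By Lemma 4.2, we can select linearly independent functions $\chi_0(\xi),\dots,\chi_r(\xi)$ from among the $\varphi_t$ and $\psi_s$. Choose trigonometric polynomials $e_0,\dots,e_r$ with rational coefficients such that the matrix $G(\xi)_{ji}=\int e_i\chi_j(\xi)$ is invertible. Choose a closed ball $Q\subseteq E$ with rational center and radius that contains $\xi$, consists of admissible vectors, and on which $G$ stays invertible.

Altogether there are countably many possible choices of the sequences, $E$, the selection, the $e_i$, and $Q$. So it suffices to show that each set

$$\mathcal N=\Big\{K\in\mathcal X:\ \text{for some }\xi\in Q,\ \int K\chi_j(\xi)=0\text{ for all }j\Big\}$$

is nowhere dense. It is closed because $Q$ is compact. For any $K\in\mathcal X$ and $c\in\mathbb R^{r+1}$, we have $K+\sum_ic_ie_i\in\mathcal N$ only if

$$c=-G(\xi)^{-1}\Big(\int K\chi_j(\xi)\Big)_{j=0}^{r}\quad\text{for some }\xi\in Q.$$

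These vectors form a Lipschitz image of an $r$-dimensional ball, which has measure zero in $\mathbb R^{r+1}$. Hence $\mathcal N$ has empty interior.

By Baire's theorem, the nonexceptional functions are dense in $\mathcal X$. Approximate the given density in $L^1$ by a positive trigonometric polynomial, perturb it to a positive nonexceptional function, and normalize. By Lemma 4.1 and (4.1), all equilibria for the resulting density are degenerate. □

### 4.3. What two reports can reveal

A degenerate equilibrium might still seem able to reveal a great deal. Player 1 could alternate rapidly between two reports, in proportions that encode the answer, and player 2 could announce those proportions. We rule this out for exponential noise.

Let $K_L$ be the density of $Z \bmod 1$, where $Z$ is exponential with rate $L$. Divide $\mathbb T$ into the arcs $J_k=[(k-1)/m,k/m)$ for $k\in[m]$. Let $\theta(x)$ be the index of the arc containing $x$, and set $\theta_1=\theta(x)$.

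PROPOSITION 4.4. *There is $\eta_M\in(0,1/2)$ such that, for all $m$, $L$, and $0<\eta\le\eta_M$, every degenerate equilibrium for $K_L$ satisfies*

$$\Pr[g(a,b)=\theta_1]\le\frac3m+\eta+\frac{12}{L\eta}+\frac mL,\qquad \Pr[g_1(a)=g_2(b)=\theta_1]\le\frac{2-\eta_M}{m}+\frac mL$$

*for all decoders $g,g_1,g_2$.*

PROOF. In an uninformative equilibrium, both probabilities are at most $1/m$. If a player uses only one report, the other has a unique best response, and the equilibrium is uninformative.

So suppose that player 1 uses exactly two reports, $a_0$ and $a_1$. We prove the bounds with $\theta(y)$ in place of $\theta_1$ and without the term $m/L$. This suffices because $\Pr[\theta(x)\ne\theta(y)]\le m/L$. The case where player 2 uses two reports follows by the change of variables $(x,y)\mapsto(-y,-x)$, which exchanges the players and preserves the noise.

*Step 1: player 2's responses.* Player 2's payoffs are affine functions of the probability she assigns to $a_1$. By genericity, no three of these lines meet at a point, and no two meet at 0 or 1. So there are points $0=\rho_0<\dots<\rho_n=1$ and distinct reports $b_1,\dots,b_n$ such that $b_j$ is the unique best response on $(\rho_{j-1},\rho_j)$. Call $\rho_1,\dots,\rho_{n-1}$ the *breakpoints*. At the breakpoint $\rho_j$, the best responses are $b_j$ and $b_{j+1}$.

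Let $w(b)=u(a_1,b)-u(a_0,b)$, which is nonzero for every $b\in B$. Let $\Phi$ be the continuous function on $[0,1]$ with $\Phi(0)=0$ and slope $w(b_j)$ on $(\rho_{j-1},\rho_j)$.

The values $\Phi(\rho_0),\dots,\Phi(\rho_n)$ are distinct. Indeed, the difference of any two is a nontrivial linear combination of the $w(b_j)$ whose coefficients are rational expressions in $v$. It is therefore nonzero by genericity.

Choose $\eta_M<1/2$ so small that $\Phi([0,\eta_M])$ and $\Phi([1-\eta_M,1])$ are disjoint from each other and from the values of $\Phi$ at the breakpoints. In particular, these two end intervals contain no breakpoint. There are finitely many choices of a player and a pair of reports, so one constant serves for all of them.

*Step 2: a conservation law.* Let $\sigma(x)\in[0,1]$ now denote the probability of $a_1$, and let $f(y)=w(\tau(y))$. Player 2's belief in $a_1$, and player 1's gain from $a_1$ over $a_0$, are

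$$q(y)=\int_0^\infty Le^{-Lz}\sigma(y-z)\,dz,\qquad D(x)=\int_0^\infty Le^{-Lz}f(x+z)\,dz.$$

Both are Lipschitz functions on $\mathbb T$, and $0<q<1$. Almost everywhere,

$$q'=L(\sigma-q),\qquad D'=L(D-f).$$

Write $D^\pm=\max(\pm D,0)$. The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. So the equilibrium conditions give $(\Phi\circ q)'=fq'$ and $(D^+)'=\sigma D'$ almost everywhere. Therefore

$$\big(\Phi(q)+D^+-qD\big)'=(f-D)q'+(\sigma-q)D'=0.$$

It follows that, for some constant $h$,

$$\Phi(q)+(1-q)D^++qD^-=h\quad\text{everywhere on }\mathbb T.$$

Thus $\Phi(q)\le h$, with equality exactly where $D=0$. Where $D>0$, we have $q'=L(1-q)>0$. Where $D<0$, we have $q'=-Lq<0$.

Let $[\alpha,\beta]$ be the range of $q$. At an extremum of $q$ we must have $D=0$, so

$$\Phi(\alpha)=\Phi(\beta)=h.\tag{4.6}$$

By the choice of $\eta_M$, we cannot have both $\alpha\le\eta_M$ and $\beta\ge1-\eta_M$. Each of $g_1(a_0)$ and $g_1(a_1)$ is correct on only one arc. Hence

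$$\Pr[g_1(a)=\theta(y)]\le\frac{(1-\alpha)+\beta}{m}\le\frac{2-\eta_M}{m}.$$

This proves the second bound.

*Step 3: three kinds of signals.* Given $y$, the reports are independent, with $\Pr[a=a_1]=q(y)$ and $b\sim\tau(y)$. Call each component of $\{\rho\in[\alpha,\beta]:\Phi(\rho)<h\}$ a *well*. By (4.6), wells are open intervals. We bound the contribution to $\Pr[g(a,b)=\theta(y)]$ of three kinds of signals $y$, which together cover the circle.

*Extreme signals* have $q(y)\le\eta$ or $q(y)\ge1-\eta$. The reports are then $(a_0,b_1)$ or $(a_1,b_n)$, respectively, with probability at least $1-\eta$. Each of these pairs is decoded correctly on only one arc. So extreme signals contribute at most $2/m+\eta$.

*Resting signals* have $D(y)=0$. For almost all of them $D'(y)=0$, and so $f(y)=0$. Then $\tau(y)$ is not pure, so $q(y)$ is a breakpoint $\rho_j$ with $\Phi(\rho_j)=h$. There is at most one such breakpoint, and at most one mixture of $b_j$ and $b_{j+1}$ makes $w$ vanish. Thus almost all resting signals give the same distribution of reports, and they contribute at most $1/m$. They contribute nothing unless $h$ is the value of $\Phi$ at a breakpoint.

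*Moving signals* have $q(y)\in W'=W\cap(\eta,1-\eta)$ for some well $W$. Fix a well with $W'$ nonempty. On each component of $q^{-1}(W)$, the sign of $D$ is constant, so $q$ crosses $W$ monotonically from one end to the other. There are finitely many such crossings, since $|q'|\le L$. By continuity, upward and downward crossings alternate. Over one crossing in each direction, the Lebesgue measure of signals is distributed over beliefs in $W'$ as

$$\mu(d\rho)=\frac1L\Big(\frac1{1-\rho}+\frac1\rho\Big)d\rho,\qquad\text{so that}\quad \mu(W')\le\frac2{L\eta}.$$

Away from the breakpoints, the belief $\rho$ determines the distribution of reports. Let $\pi_k(\rho)$ be the resulting probability that $g(a,b)=k$. Then $\sum_k\pi_k=1$.

Group the crossings contained in $J_k$ into $n_k$ consecutive pairs, leaving at most one unpaired. Then $n_k\mu(W')\le1/m$. At most two further crossings meet $J_k$. So the well contributes at most

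$$\sum_k(n_k+3)\int_{W'}\pi_k\,d\mu\ \le\ \frac1m+3\mu(W')\ \le\ \frac1m+\frac6{L\eta}.$$

*Step 4: summing.* A point of $(\alpha,\beta)$ where $\Phi=h$ is a local maximum of $\Phi$, and hence a breakpoint.

If $h$ is the value of $\Phi$ at a breakpoint, there are therefore at most two wells. By (4.6) and the choice of $\eta_M$, there are no extreme signals. The total is at most $3/m+12/(L\eta)$.

Otherwise there is at most one well, and resting signals contribute nothing. The total is at most $3/m+\eta+6/(L\eta)$. □

### 4.4. Returning to finite information structures

Let $z_0=(\ln 2)/L$ be the median of $Z$, and set $\theta_2=\theta(y-z_0)$. For a multiple $N$ of $m$, define the *$N$-discretization* of a circle game as follows. Player 1 learns only which arc $[j/N,(j+1)/N)$ contains $x$. Player 2 learns only which such arc contains $y-z_0$. This is a finite information structure in which player $i$ knows $\theta_i$.

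The *outcome* of a strategy profile is the joint distribution of $(\theta_1,a,b)$.

LEMMA 4.5. *Let $(\sigma_n,\tau_n)$ be equilibria either of circle games with $K_n\to K$ in $L^1$, or of $N_n$-discretizations of the game for $K$ with $N_n\to\infty$. Then a subsequence converges weak-star in $L^\infty$ to an equilibrium for $K$, and the outcomes converge along it.*

PROOF. In the second case, put $K_n=K$ and view the strategies as step functions on $\mathbb T$. Pass to a subsequence with weak-star limit $(\sigma,\tau)$.

The functions $x\mapsto\int K(z)\tau_n(x+z)\,dz$ converge pointwise. They are equicontinuous because translation is continuous in $L^1$, so they converge uniformly. The same holds with $K_n$ in place of $K$. It also holds after averaging over cells of vanishing length, since the limit is continuous.

Thus player 1's expected payoffs converge uniformly to the functions $U_a$. For each $\gamma>0$, the strategies $\sigma_n$ eventually put no weight on $a$ where $U_a<\max_{a'}U_{a'}-\gamma$. So neither does $\sigma$. The argument for player 2 is the same. Finally,

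$$\Pr[\theta_1=k,\,a,\,b]=\int_{J_k}\sigma_n(a\mid x)\Big(\int K_n(z)\,\tau_n(b\mid x+z)\,dz\Big)dx.$$

The first factor converges weak-star and the second uniformly, so the outcomes converge. □

PROOF OF THEOREM 3.1. Let $\mathcal O$ be the set of outcomes that satisfy (1)–(3) with strict inequalities. It is open, since there are finitely many decoders and mutual information is continuous.

In a degenerate equilibrium, the reports have mutual information at most one bit. So by Proposition 4.4, taking $\eta$ small and then $L$ large, every degenerate equilibrium for $K_L$ has its outcome in $\mathcal O$.

Under $K_L$, the disagreement is at most $m\,\mathbb E|Z-z_0|\le 2m/L$. Every point of an answer arc has a length of at least $1/(2m)$ of that arc on one side. The variable $Z-z_0$ has median zero and is independent of each player's signal. Hence every signal assigns probability at least

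$$\tfrac12-\Pr\big[|Z-z_0|\ge\tfrac1{2m}\big]\ \ge\ \tfrac12-\tfrac{4m}{L}$$

to agreement. Fix $L$ as above, with $4m/L\le\varepsilon/2$.

Take densities $K_n\to K_L$ from Proposition 4.3. We claim that, for large $n$, all equilibrium outcomes for $K_n$ lie in $\mathcal O$. Otherwise there is a sequence of equilibria with outcomes outside $\mathcal O$. All of them are degenerate. Along a subsequence, either they are all uninformative, or the same player is confined to the same set of at most two reports. Both properties pass to weak-star limits. Lemma 4.5 then gives a degenerate equilibrium for $K_L$ with outcome outside $\mathcal O$, a contradiction.

Fix such an $n$ with $\|K_n-K_L\|_1\le\varepsilon/2$. By Lemma 4.5 again, for large $N$ all equilibrium outcomes of the $N$-discretization for $K_n$ lie in $\mathcal O$.

This finite structure has full support because $K_n$ is positive, and its answers are uniform. Replacing $K_L$ by $K_n$ changes each conditional probability of agreement by at most $\varepsilon/2$. Discretizing only averages these probabilities. So the disagreement is at most $\varepsilon$ and the confidence is at least $1/2-\varepsilon$. □

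## 5. MECHANISMS THAT ESCAPE THE BOUND

### 5.1. Confidence above one half

The following standard observation, in the spirit of Monderer and Samet [1989], shows that $1/2$ cannot be replaced by any larger constant in Theorem 3.1. *Exact-match output agreement* has report set $[m]$. It pays 1 for equal reports and 0 otherwise.

PROPOSITION 5.1. *Let $p>1/2$, and change each payoff of exact-match output agreement by less than $p-1/2$. On every structure with confidence at least $p$, reporting $\theta_i$ is a strict equilibrium.*

PROOF. Before the change, a player's own answer earns at least $p$, and any other report earns at most $1-p$. The change moves this gap by less than $2p-1$. □

### 5.2. Exact ties

In the *bet-or-pass* mechanism, each player names an answer and either bets or passes. A bet pays 1 if the other player names the same answer, and 0 otherwise. A pass pays exactly $2/3$, whichever answer is named. The analysis uses a counting argument familiar from Kajii and Morris [1997] and Morris [2000].

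PROPOSITION 5.2. *On every structure with disagreement at most $\varepsilon$, bet-or-pass has a pure equilibrium in which both players name their own answers $\theta_i$ with probability at least $1-3\varepsilon$. With probability at least $1-15\varepsilon$, both bet on their own answers and prefer this to every other report by at least $1/6$.*

PROOF. Initially let each signal name its own answer. Suppose that some signal assigns probability above $2/3$ to the opponent naming one particular other answer. Switch the signal to that answer. This lowers the probability of a mismatch by at least one third of the signal's probability. Repeat for as long as possible. The process terminates, and the switched signals have total probability at most $3\varepsilon$.

Now let each signal bet if its named answer is matched with probability at least $2/3$, and pass otherwise. A bet on any other answer earns at most $2/3$, so this is an equilibrium.

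The probability of a mismatch is still at most $\varepsilon$. By Markov's inequality, the signals matched with probability below $5/6$ have probability at most $6\varepsilon$ for each player. All other signals bet, with a margin of at least $1/6$. □

Thus genericity cannot be dropped from Theorem 3.1. The mechanism works because players in doubt are exactly indifferent about which answer they name. By the theorem, almost every perturbation of its payoffs reduces its worst-case accuracy from at least $1-3\varepsilon$ to at most $3/m+\varepsilon$.

### 5.3. The remaining assumptions

*Unknown prior.* The structures we construct are easy for a designer who knows them. For large $L$, $n$, and $N$, each posterior has more than half its mass on an arc shorter than $1/3$. It is therefore invariant under no nontrivial rotation of the cells. Since a player's posteriors are rotations of one another, her distinct signals have distinct posteriors. Peer prediction [Miller et al. 2005] then elicits the signals in a strict equilibrium.

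*Finite reports.* With unrestricted reports, a standard device removes the need to know the prior. Ask both players to announce the structure along with their signals. If the announcements agree, run peer prediction with positive payments; otherwise pay zero.

*Exact equilibrium.* Run the switching process of Proposition 5.2 for exact-match output agreement, switching only for gains above $\gamma$. It ends at a profile where no signal can gain more than $\gamma$, and the switched signals have probability at most $\varepsilon/\gamma$. So the lower bound does not extend to players who ignore gains much larger than the noise.

**Table I. Worst-case probability of recovering a uniform answer in the best equilibrium, at disagreement $\varepsilon$**

| Mechanism | Confidence assumed | Accuracy |
|---|---|---|
| Output agreement, perturbed by less than $p-1/2$ | $p>1/2$ | $1$ |
| Any generic finite two-player mechanism | any fixed $p<1/2$ | at most $3/m+\varepsilon$ |
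| Bet-or-pass with exact ties | none | at least $1-3\varepsilon$ |

## 6. CONCLUSIONS

Output agreement elicits common knowledge, and it continues to elicit any answer that every player believes is more likely than not to be shared. Among generic finite two-player mechanisms, this threshold cannot be lowered. Below it, agreement with probability arbitrarily close to one guarantees no more than three times the accuracy of a blind guess.

Several questions remain. Our proof gives no bound on the number of signals in the hard structure. We do not know whether the constant 3 can be replaced by 1. For $m\le3$, our accuracy bound covers only the case in which each report must identify the answer on its own. Exactly symmetric mechanisms are not generic, so the theorem applies to their perturbations and leaves the mechanisms themselves unclassified. Finally, Lemma 4.1 relies on there being two players, and it is open whether a third player allows a generic finite mechanism to tolerate noise.
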